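\documentclass[11pt,a4paper,twoside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Inference of seasonal diffusions]{Inference of seasonal diffusions from low-frequency data: consistency, minimax rates and small divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a reflected scalar diffusion whose drift and diffusion coefficient are unknown functions of state and time, periodic in time. One trajectory is observed at a fixed sampling interval $\Delta$, which may exceed the period. We show that both functions can be recovered if and only if $\Delta$ is incommensurate with the period. Over Sobolev balls of smoothness $s$ the minimax rate obeys a dichotomy. If the ball contains a diffusion that a change of space and time variables makes homogeneous, we find the rate for every $\Delta$; its exponent is $s/(2s+2\nu)$, with $\nu$ the irrationality exponent of $\Delta$ in units of the period. Near every other diffusion the small divisors disappear. The rate is then $n^{-s/(2s+4)}$ under a mild condition on $\Delta$, and the posterior from a Gaussian prior attains it. Seasonally forced Birth-and-Death models serve as an application.
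\end{abstract}
\maketitle

{\small
\noindent{\it Key words.} inverse problems, Bayesian inference, time-inhomogeneous diffusions, Floquet theory, minimax rates, Diophantine approximation\\

\noindent{\it AMS subject classifications.} 62G05, 62G20, 62M05, 60J60, 35K20, 35R30
}

\section{Introduction}

Many random systems, epidemics among them, are driven by a daily or annual cycle and are measured only occasionally. A natural model is
\begin{equation}\label{sde}
dX_t=b(X_t,t)\,dt+\sqrt{a(X_t,t)}\,dW_t,
\end{equation}
reflected at the ends of $[0,1]$, where $a$ and $b$ have period one in $t$. The data are the values $y=(y_0,\dots,y_n)$ of one trajectory at times $t_0<\dots<t_n$ whose spacings do not tend to zero. If $p(\tau,x;t,\xi)$ is the transition density from $(x,\tau)$ to $(\xi,t)$, the likelihood is
\begin{equation}\label{lik}
\cL=\prod_{i=0}^{n-1}p(t_i,y_i;t_{i+1},y_{i+1}).
\end{equation}
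With $\beta=b-a_x/2$, the density is the Green function of the backward equation
\begin{equation}\label{bwd}
u_t+Lu=0,\qquad Lu=\tfrac12(au_x)_x+\beta u_x,\qquad u_x=0\ \text{ at }x=0,1,
\end{equation}
and of the forward equation
\begin{equation}\label{fwd}
v_t=\big(\tfrac12av_x-\beta v\big)_x,\qquad \tfrac12av_x-\beta v=0\ \text{ at }x=0,1.
\end{equation}
Each factor in \eqref{lik} blends the coefficients over a whole interval of time, possibly several cycles long. The question is whether they can be separated again.

Croix, Dashti and Kiss \cite{CDK} set up Bayesian inference for coefficients $a(x,t)$, $b(x,t)$ with this likelihood. They prove well-posedness for a fixed data set, and do not study whether the posterior finds the truth. The nonparametric asymptotic theory for low-frequency data treats coefficients that do not depend on time. Building on the spectral identification of \cite{HST}, Gobet, Hoffmann and Rei\ss{} \cite{GHR} obtained the minimax rates $n^{-s/(2s+3)}$ for $a$ and $n^{-(s-1)/(2s+3)}$ for $b$. Random sampling times are considered in \cite{CT}. Posterior consistency and contraction are proved in \cite{MZ,NS}, and in higher dimension in \cite{N}. For time-dependent coefficients there are results for continuous records of parametric models \cite{DFK,HK} and for high-frequency data \cite{GMSS}. On the analytic side, \cite{AAC} determines a rapidly decaying time-dependent potential on $\mathbb{R}^d$, $d\ge2$, from one heat propagator. We know of no consistency theorem for low-frequency data when the coefficients depend nonparametrically on both state and time.

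In this paper we give such a theorem and find the optimal rates. One obstruction is easy to see. If a homogeneous diffusion runs on a clock of periodic speed $h(t)$, the data depend only on the integrals $\int_{t_i}^{t_{i+1}}h$. On a regular grid, recovering $h$ is the boxcar deconvolution problem, whose link with Diophantine approximation was studied by Johnstone and Raimondo \cite{JR}. Our first finding is that, for the full nonlinear problem, a single scalar clock carries all the small divisors. Our second is a rigidity property. Unless the diffusion is homogeneous up to a change of variables, its clock can be read from the mismatch between its slowest forward and backward Floquet modes, and no deconvolution is needed.

We then turn to the Birth-and-Death model of \cite{CDK}. Any seasonal modulation of its infection rate puts it on the favourable side of the dichotomy, whereas a common modulation of both rates does not.

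\section{Main results and assumptions}\label{s:main}

Let $\T=\mathbb{R}/\mathbb{Z}$ and $Q=[0,1]\times\T$, and fix an integer $s\ge5$. The parameter is
\[
\theta=(\log a,\beta)\in\Lambda:=H^s(Q)^2,
\]
and $\Lambda(M)$ is the closed centred ball of radius $M$. The times $t_i$ are deterministic, with spacings bounded above and away from zero. The variable $X_{t_0}$ has a fixed density, also bounded above and away from zero. As in \cite{GHR,NS}, errors are measured away from the boundary. We fix a compact interval $I\subset(0,1)$ of positive length and write $\|\cdot\|_I$ for the norm of $L^2(I\times\T)$. Set
\[
K=n^{1/(2s+4)},\qquad r_n=K^{-s}=n^{-s/(2s+4)}.
\]

Under the prior $\mu_0$, the two components of $\theta$ are independent copies of
\begin{equation}\label{prior}
\frac1K\sum_{j\in\mathbb{Z}^2}\langle j\rangle^{-s}\eta_ju_j,\qquad u_j(x,t)=(\cos+\sin)(\pi j_1x+2\pi j_2t),
\end{equation}
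where $\langle j\rangle=1+|j|$ and the $\eta_j$ are independent standard Gaussians. The rescaling follows \cite{MNP}. We denote the posterior by $\mu^y$.

\begin{thm}[Consistency]\label{t:cons}
\leavevmode
\begin{itemize}
\item[i.] Suppose that every non-zero $\chi\in C(\T)$ satisfies
\begin{equation}\label{design}
\liminf_{n\to\infty}\frac1n\sum_{i<n}\Big(\int_{t_i}^{t_{i+1}}\chi\Big)^2>0 .
\end{equation}
Then $\mu^y(\|\theta-\theta_0\|_I>\eta)\to0$ in $\mathbb{P}_{\theta_0}$-probability, for all $\theta_0\in\Lambda$ and $\eta>0$.
\item[ii.] If $\sum_{i\ge0}(\int_{t_i}^{t_{i+1}}\chi)^2<\infty$ for some non-zero $\chi\in C^\infty(\T)$, then no estimator is consistent on $\Lambda$.
\end{itemize}
In particular, for $t_i=i\Delta$ consistent estimation is possible if and only if $\Delta$ is irrational.
\end{thm}

The rates depend on the following notion. Equation \eqref{fwd} has a unique periodic solution $\psi_0$ with $\int_0^1\psi_0\,dx=1$, and it is positive (Proposition \ref{p:floq}). Put $\Psi_0=\int_0^x\psi_0$. By It\^o's formula and \eqref{fwd}, the process $\Psi_0(X_t,t)$ is a reflected diffusion on $[0,1]$ with generator
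\begin{equation}\label{normal}
\bar L=\tfrac12\partial_\xi\big(\bar a(\xi,t)\partial_\xi\big),\qquad \bar a(\Psi_0(x,t),t)=(a\psi_0^2)(x,t).
\end{equation}
We call $\theta$ \emph{removable} if $\bar a(\xi,t)=h(t)\bar a_0(\xi)$ for some positive functions $h$ and $\bar a_0$. In that case $X$ is a homogeneous diffusion run on the clock $\int_0^th$ and seen through a periodically moving coordinate. Homogeneous parameters are removable. Note that the perturbation
\begin{equation}\label{pert}
(a,\beta)\mapsto\big(a+\alpha,\ \beta+\alpha\,\partial_x\psi_0/(2\psi_0)\big)
\end{equation}
preserves $\psi_0$ for any small function $\alpha$. Hence the removable parameters, which form a closed set, have empty interior.

For $t_i=i\Delta$, let $\|k\Delta\|_\T$ be the distance from $k\Delta$ to $\mathbb{Z}$, and define
\begin{equation}\label{rho}
\rho_n^2=\min_{J\in\mathbb{N},\,J\ge1}\Big\{J^{-2s}+\frac1n\sum_{1\le k<J}\frac{k^2}{\|k\Delta\|_\T^2}\Big\},\qquad
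q_n=\min\Big\{q\ge1:\|q\Delta\|_\T\le\frac1n\Big\},
\end{equation}
with $1/0=\infty$. For a closed ball $\cB\subset\Lambda$ of positive radius and arbitrary centre, the minimax risk is
\[
\cR_n(\cB)=\inf_{\hat\theta}\sup_{\theta\in\cB}\big(\E_\theta\|\hat\theta-\theta\|_I^2\big)^{1/2}.
\]

\begin{thm}[Minimax rates]\label{t:minimax}
Let $t_i=i\Delta$ and $n\to\infty$.
\begin{itemize}
\item[i.] If the interior of $\cB$ contains a removable parameter, then for every $\Delta>0$
\[
\cR_n(\cB)\asymp r_n+\rho_n .
\]
\item[ii.] If $\cB$ contains no removable parameter and $\Delta$ is irrational, then
\[
r_n\lesssim\cR_n(\cB)\lesssim r_n+q_n^{-s}.
\]
\end{itemize}
\end{thm}

The term $q_n^{-s}$ only reflects how well the phases $t_i \bmod 1$ cover the cycle. It is $O(r_n)$ whenever
\begin{equation}\label{dioph}
\|k\Delta\|_\T\ge ck^{1-\nu}\quad\text{for all }k\ge1
\end{equation}
with some $c>0$ and $\nu\le2s+5$, since then $q_n\ge(cn)^{1/(\nu-1)}\gtrsim K$. This holds for almost every $\Delta$. In contrast, $\rho_n$ is polynomially larger than $r_n$ along a subsequence as soon as \eqref{dioph} fails for some $\nu>2$ (Proposition \ref{p:arith}).

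\begin{thm}[Posterior contraction]\label{t:post}
Let $t_i=i\Delta$, where $\Delta$ satisfies \eqref{dioph} with $2\le\nu\le2s+5$. If $\theta_0\in\Lambda$ is not removable, there is $C>0$ such that
\[
\mu^y\Big(\|\theta-\theta_0\|_I\le Cn^{-\frac{s}{2s+4}},\ \ \|b-b_0\|_I\le Cn^{-\frac{s-1}{2s+4}}\Big)\to1
\]
in $\mathbb{P}_{\theta_0}$-probability. No estimator improves on either rate uniformly over a neighbourhood of $\theta_0$. If $\theta_0$ is removable, the posterior contracts around it in $\|\cdot\|_I$ at least at the rate $r_n^{(s+1)/(s+\nu)}$.
\end{thm}

\begin{rem}
At removable parameters we do not claim that the posterior is minimax. The upper bound in Theorem \ref{t:minimax}(i) uses an additional correction of the clock. The period is assumed known, and we have not tried to lower the condition $s\ge5$. Absorbing boundaries are excluded because one absorbed trajectory contains only finitely many informative transitions.
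\end{rem}

\section{Application to seasonal Birth-and-Death processes}\label{s:app}

\subsection{Seasonal rates}

The diffusion approximation of a density-dependent Birth-and-Death process of size $N$, with birth rate $U$ and death rate $D$, has
\begin{equation}\label{bd}
a=(U+D)/N,\qquad b=U-D.
\end{equation}
As in \cite{CDK}, we fix $N$ and take the reflected diffusion as the model for the data. Let $\gamma>0$, and let $U_0$ be smooth on $[0,1]$, positive on $[0,1)$ and zero at $1$. Let $m$ be a smooth positive function on $\T$.

\begin{prop}\label{p:bd}
If $U=m(t)U_0(x)$ and $D=\gamma x$, then the parameter \eqref{bd} is removable only when $m$ is constant. If $U=m(t)U_0(x)$ and $D=m(t)\gamma x$, it is always removable.
\end{prop}

Thus Theorem \ref{t:post} applies in its first form to an epidemic with seasonal transmission. The posterior recovers both $U=(Na+b)/2$ and $D=(Na-b)/2$, as functions of prevalence and season, at the rate $n^{-(s-1)/(2s+4)}$. The prior uses neither the product form of $U$ nor any knowledge of $D$.

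\subsection{Choice of the sampling interval}

When removable models cannot be ruled out, the arithmetic of $\Delta$ matters. The irrationality exponent $\nu(\Delta)\in[2,\infty]$ is the infimum of the $\nu$ for which \eqref{dioph} holds with some $c>0$.

\begin{prop}\label{p:arith}
In the setting of Theorem \ref{t:minimax}(i), with $\Delta$ irrational,
\[
\limsup_{n\to\infty}\frac{\log\cR_n(\cB)}{\log n}=-\frac{s}{2s+2\nu(\Delta)} .
\]
If \eqref{dioph} holds with $\nu=2$, as it does for quadratic irrationals, then $\cR_n(\cB)\asymp r_n$.
\end{prop}

\section{Proofs}\label{s:proofs}

We first bound the transition densities in terms of the coefficients (Subsection \ref{ss:dens}). We then construct the Floquet modes (Subsection \ref{ss:floq}) and use them to prove a converse bound (Subsection \ref{ss:stab}). The theorems follow in Subsection \ref{ss:stat}.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. We put $V=H^1(0,1)$, with dual $V'$. The solution operator of \eqref{fwd} from time $\tau$ to time $t$ is $S_{\tau,t}$, so that $S^*_{\tau,t}$ solves \eqref{bwd}, and $S_i=S_{t_i,t_{i+1}}$. Objects attached to a second parameter $\tilde\theta$ carry a tilde, and $\delta a=\tilde a-a$, and so on. Define
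\[
e_i=\|(\tilde p-p)(t_i,\cdot\,;t_{i+1},\cdot)\|_{L^2([0,1]^2)},\qquad d_n^2=d_n(\theta,\tilde\theta)^2=\frac1n\sum_{i<n}e_i^2 .
\]
Constants are independent of $n$ and uniform over the stated sets of parameters.

\subsection{Transition densities}\label{ss:dens}

Both Kolmogorov equations are generated by the form $\mathfrak a_t(v,u)=\int_0^1(\frac12av_x-\beta v)u_x$ on $V$. On a bounded time interval, a solution of $v_t+\mathfrak a_t(v,\cdot)=F$ with initial value $v_0$ satisfies the energy estimate
\begin{equation}\label{energy}
\|v\|_{L^\infty L^2}+\|v\|_{L^2V}+\|v_t\|_{L^2V'}\le C\big(\|v_0\|+\|F\|_{L^2V'}\big).
\end{equation}
The same holds for the backward equation. Differentiations in time below are justified by difference quotients. Let $\|\cdot\|_{-2}$ be the norm dual to that of $H^2(0,1)\cap H^1_0(0,1)$.

\begin{lem}\label{l:dens}
Let $\theta,\tilde\theta$ range over a bounded subset of $C^2(Q)^2$.
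\begin{itemize}
\item[i.] $C^{-1}\le p(\tau,x;t,\xi)\le C$ for $t-\tau$ in a compact subset of $(0,\infty)$.
\item[ii.] $\|S_{\tau,t}v\|_{H^j}+\|S^*_{\tau,t}v\|_{H^j}\le C(t-\tau)^{-j/2}\|v\|$ for $j=1,3$ and bounded $t-\tau$.
\item[iii.] $\E_\theta(\tilde\cL/\cL)^{1/2}\le e^{-cnd_n^2}$ and $\E_\theta(\tilde\cL/\cL)^2\le e^{Cnd_n^2}$.
\item[iv.] There is a probability measure $\mathfrak m$ on $\T$, depending only on $n$ and the observation times, such that
\[
d_n^2\le C\int_\T\big(K^{-2}\|\delta\theta(t)\|^2+K^2\|\delta\theta(t)\|_{-2}^2\big)\,d\mathfrak m(t).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Extend $a$ evenly and $\beta$ oddly to $2$-periodic functions of $x$. The resulting divergence-form equation on $\mathbb{R}$ has bounded measurable coefficients, so its fundamental solution has two-sided Gaussian bounds \cite{A}. Summing over images gives $p$.

(ii) Put $T=t-\tau$ and let $v(\cdot)$ be a solution with initial value of norm one. Apply \eqref{energy} to $v$, and then to $v_t$ and $v_{tt}$ multiplied by cut-offs that vanish near $\tau$. On $(t-T/2,t)$ this gives $\|\partial_t^jv\|_{L^2V}\le CT^{-j}$ for $j\le2$. Hence $\|v(t)\|_V\le CT^{-1/2}$ and $\|v_t(t)\|_V\le CT^{-3/2}$. Solving the equation for $v_{xx}$ gives the $H^3$ bound. The backward case is identical.

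(iii) Each expectation is the integral of the initial density times a product of kernels $k_i(y_i,y_{i+1})$, with $k_i=\sqrt{p\tilde p}$ or $k_i=\tilde p^2/p$. By (i), the normalised marginal of a partial product in its last variable is bounded above and below. In the two cases $\int k_i(x,\xi)\,d\xi$ equals
\[
1-\tfrac12\int(\sqrt{\tilde p}-\sqrt p)^2\,d\xi\qquad\text{and}\qquad1+\int\frac{(\tilde p-p)^2}{p}\,d\xi .
\]
Appending $k_i$ therefore multiplies the total integral by at most $1-ce_i^2$ and $1+Ce_i^2$ respectively.

(iv) Let $v=\tilde S_{t_i,t}v_0$ and $u=S^*_{t,t_{i+1}}u_0$. Differentiating $\langle v,u\rangle$ gives
\begin{equation}\label{duhamel}
\langle(\tilde S_i-S_i)v_0,u_0\rangle=-\int_{t_i}^{t_{i+1}}\!\!\int_0^1\big(\tfrac12\delta a\,v_x-\delta\beta\,v\big)u_x\,dx\,dt .
\end{equation}
Here $u_x$ vanishes at $x=0,1$, and $\delta a$ is $\delta\log a$ times a function bounded in $C^2$. Let $T(t)$ be the distance from $t$ to $\{t_i,t_{i+1}\}$. On the second half of the interval, (i) and (ii) give $\|v\|_{H^3}\le C\|v_0\|_{L^1}$. The inner integral is then at most
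\[
C\min\big(T^{-1/2}\|\delta\theta(t)\|,\ T^{-3/2}\|\delta\theta(t)\|_{-2}\big)\|v_0\|_{L^1}\|u_0\|.
\]
On the first half the same bound holds with $\|v_0\|\,\|u_0\|_{L^1}$. The operator norms $L^1\to L^2$ and $L^2\to L^\infty$ both dominate the Hilbert--Schmidt norm. Thus
\[
e_i\le C\int_{t_i}^{t_{i+1}}\big(K^{-1}\|\delta\theta\|+K\|\delta\theta\|_{-2}\big)\min\big(KT^{-1/2},K^{-1}T^{-3/2}\big)\,dt .
\]
The last factor has integral of order one. Apply Cauchy--Schwarz and average over $i$.
\end{proof}

\subsection{Floquet modes}\label{ss:floq}

\begin{prop}\label{p:floq}
For $\theta\in\Lambda(M)$ there are $\lambda>0$ and functions $\psi_0,\psi_1,\phi$ on $Q$ with the following properties.
\begin{itemize}
\item[i.] $\psi_0$ and $e^{-\lambda t}\psi_1$ solve \eqref{fwd}, and $e^{\lambda t}\phi$ solves \eqref{bwd}. At all times $\langle\psi_0,1\rangle=\langle\psi_1,\phi\rangle=1$ and $\langle\psi_1,1\rangle=\langle\psi_0,\phi\rangle=0$.
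\item[ii.] The projections $P_tv=v-\langle v,1\rangle\psi_0(t)-\langle v,\phi(t)\rangle\psi_1(t)$ satisfy
\[
S_{\tau,t}P_\tau=P_tS_{\tau,t},\qquad\|S_{\tau,t}P_\tau\|\le Ce^{-(\lambda+\lambda_*)(t-\tau)},
\]
where $\lambda_*>0$ depends only on $M$ and $s$.
\item[iii.] The three functions and their $x$-derivatives are bounded in $H^s(Q)$. They depend continuously on $\theta$ in $C^2(Q)$, as does $\lambda$, when $\Lambda(M)$ has the $C^2$ topology.
\item[iv.] $\psi_0>0$ on $Q$. With $\Psi_1=\int_0^x\psi_1$ and $f=\psi_1/\psi_0$, we have $\Psi_1>0$, $\phi_x<0$ and $f_x\neq0$ for $0<x<1$, and $f_{xx}\ne0$ at $x=0$.
\end{itemize}
\end{prop}

\begin{proof}
The period map $S=S_{0,1}$ is compact on $L^2$. By Lemma \ref{l:dens}(i) it strictly contracts mean-zero functions in $L^1$, and it has a unique fixed density, which is positive. This gives $\psi_0$.

If $v$ is a mean-zero solution of \eqref{fwd}, its primitive $W=\int_0^xv$ solves
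\[
W_t=\tfrac12aW_{xx}-\beta W_x,\qquad W=0\ \text{ at }x=0,1.
\]
This is Siegmund's duality \cite{Si}. The period map of this Dirichlet problem is compact and strongly positive, by the maximum principle and Hopf's lemma. The Krein--Rutman theorem therefore applies, see \cite{H}. The spectral radius $e^{-\lambda}$ is an algebraically simple eigenvalue, all other eigenvalues have smaller modulus, and the eigenfunction and eigenfunctional are positive. The contraction property gives $\lambda>0$.

Let $\psi_1(0)$ and $\phi(0)$ be the corresponding eigenvectors of $S$ and $S^*$, with $\Psi_1(\cdot,0)>0$ and $\|\psi_1(0)\|=\langle\psi_1(0),\phi(0)\rangle=1$. Propagating them in time gives (i). The eigenfunctional is $W\mapsto\langle W_x,\phi(0)\rangle=-\langle W,\phi_x(0)\rangle$, so $\phi_x(\cdot,0)\le0$.

The set $\Lambda(M)$ is compact in $C^2$, and $S$ depends continuously on $\theta$ by \eqref{energy}. Simple isolated eigenvalues and their projections are continuous, and the rest of the spectrum is upper semicontinuous. This gives (ii) with uniform constants, and continuity of the modes in $L^2(Q)$.

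Let $z$ be one of the three modes. By Lemma \ref{l:dens}(ii), $z$ and $z_x$ are bounded. We show by induction on $j\le s$ that $z,z_x\in H^j(Q)$ and $\partial_t^{j+1}z\in L^2(\T;V')$, with uniform bounds. The case $j=0$ is \eqref{energy}. For the step, differentiate the equation $j$ times in $t$. The commutators are controlled by Moser's inequality
\[
\|\partial_t^j(az_x)-a\partial_t^jz_x\|_{L^2(Q)}\le C\big(\|a\|_{C^1}\|z_x\|_{H^{j-1}}+\|a\|_{H^j}\|z_x\|_\infty\big)
\]
and its analogue for $\beta$. Then \eqref{energy}, with a cut-off in time, gives $\partial_t^jz\in L^2V$ and $\partial_t^{j+1}z\in L^2V'$. Since $z_x\in H^{j-1}$, we get $z\in H^j$. The equation gives $z_{xx}\in H^{j-1}$, and so $z_x\in H^j$. The continuity in (iii) follows by interpolation.

Both $\Psi_1$ and $\phi_x$ solve parabolic equations with Dirichlet conditions. Hence they have strict signs in the interior at all times, and $\phi_{xx}\ne0$ at $x=0$ by Hopf's lemma. Finally, $v$ solves \eqref{fwd} if and only if $(v/\psi_0)(x,-t)$ solves \eqref{bwd} for the reversed coefficients $(a,\ a\,\partial_x\psi_0/\psi_0-\beta)(x,-t)$. These define an element of $\Lambda$ by (iii), and its backward period map is conjugate to $S$. So $f(x,-t)$ is a non-zero multiple of its mode $\phi$. This proves (iv).
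\end{proof}

For $0<x<1$ the matrix
\[
\mathsf M=\begin{pmatrix}\frac12\partial_x\psi_0&-\psi_0\\[2pt] \frac12\partial_x\psi_1&-\psi_1\end{pmatrix}
\]
has determinant $\frac12\psi_0^2f_x\ne0$. By compactness, $\mathsf M^{-1}$ is bounded in $C^2$ on compact subsets of $(0,1)\times\T$, uniformly on $\Lambda(M)$. We define the \emph{clock direction}
\[
A=(A_1,A_2)=\mathsf M^{-1}\begin{pmatrix}0\\ \Psi_1\end{pmatrix},\qquad A_1=\frac{2\Psi_1}{\psi_0f_x},\quad A_2=\frac{A_1\partial_x\psi_0}{2\psi_0},
\]
and the operator with these coefficients,
\[
\mathcal Au=\tfrac12(A_1u_x)_x+A_2u_x=\frac1{\psi_0}\Big(\frac{\Psi_1u_x}{f_x}\Big)_x .
\]
Always $\mathcal Af=f$. The rigidity property is that the backward mode almost never satisfies the same equation.

\begin{lem}\label{l:rigid}
If $\mathcal A\phi=\phi$ on $(0,1)\times\T$, then $\theta$ is removable.
\end{lem}

\begin{proof}
Put $\Phi=\int_0^x\psi_0\phi$. By Proposition \ref{p:floq}(iv), $\Psi_1\phi_x/f_x\to0$ as $x\to0$. Integrating the hypothesis gives $\Psi_1\phi_x=\Phi f_x$. Hence $(\Psi_1\phi-\Phi f)_x=0$, and so $\Psi_1\phi=\Phi f$. This says $(\Phi/\Psi_1)_x=0$. Therefore $\phi=k(t)f$, where $k=\langle\psi_1,f\rangle^{-1}>0$.

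Pass to the coordinate $\xi=\Psi_0(x,t)$, in which a forward solution $v$ becomes $v/\psi_0$. By \eqref{normal},
\[
\phi_t+\bar L\phi+\lambda\phi=0,\qquad f_t=\bar Lf+\lambda f .
\]
Substituting $\phi=kf$ gives $k'f+2kf_t=0$. Thus $f=k(t)^{-1/2}f_0(\xi)$, and $\bar Lf_0=-h(t)f_0$ with $h=\lambda+k'/(2k)$. One integration gives $\frac12\bar af_0'=-h(t)\int_0^\xi f_0$. Since $f_0'\ne0$ on $(0,1)$, the function $\bar a$ is a product.
\end{proof}

\subsection{Stability}\label{ss:stab}

Let $\theta,\tilde\theta\in\Lambda(M)$. The function $\kappa(t)=\langle\tilde\psi_1,\phi\rangle=-\langle\tilde\Psi_1,\phi_x\rangle$ is positive, hence bounded below uniformly by compactness. We define the \emph{relative clock}
\[
\chi=\kappa'/\kappa+\lambda-\tilde\lambda=-\frac1\kappa\int_0^1\big(\tfrac12\delta a\,\partial_x\tilde\psi_1-\delta\beta\,\tilde\psi_1\big)\phi_x\,dx .
\]
The second expression follows as in \eqref{duhamel}. It shows that $\chi$ is bounded in $H^s(\T)$, and hence that $\kappa$ is bounded in $H^{s+1}(\T)$.

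Split $\T$ into $q$ equal arcs. Let $nw_n(q)/q$ be the smallest number of the phases $t_0,\dots,t_{n-1}$ that fall in one arc, so that $w_n(q)\le1$. For any $q$ with $w_n(q)>0$ put
\[
\sigma=w_n(q)^{-1/2}\big(d_n+n^{-1/2}\big)+q^{-s-1}.
\]
On a regular grid we also use the following periodic version of the estimating function of \cite{KS}:
\[
Y_\theta(x,x',t)=f(x,t)\big(e^{\lambda\Delta}\phi(x',t+\Delta)-\phi(x,t)\big).
\]

\begin{prop}\label{p:stab}
Uniformly in $\theta,\tilde\theta\in\Lambda(M)$ and in $q$:
\begin{itemize}
\item[i.] $|\int_{t_i}^{t_{i+1}}\chi|\le Ce_i$.
\item[ii.] $\|(\delta a,\delta\beta)-\chi A\|_I\le C\sigma^{s/(s+1)}$.
\item[iii.] If $t_i=i\Delta$, then $G(t)=\int_t^{t+\Delta}\chi$ satisfies $\|G\|_{L^2(\T)}\le C\sigma$ and
\[
\frac1n\sum_{i<n}\big|\E_{\tilde\theta}Y_\theta(X_{t_i},X_{t_{i+1}},t_i)-G(t_i)\big|\le C(d_n^2+n^{-1}).
\]
\item[iv.] If moreover $\Delta$ is irrational and $\theta$ ranges over a $C^2$-compact set of non-removable parameters, then $\|\chi\|_{L^2(\T)}\le C\sigma^{s/(s+1)}$.
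\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: the modes at the observation times.} Let $\Delta_i=t_{i+1}-t_i$. Proposition \ref{p:floq}(i) gives
\begin{equation}\label{clock}
\exp\Big(\int_{t_i}^{t_{i+1}}\chi\Big)-1=e^{\lambda\Delta_i}\Big\langle(\tilde S_i-S_i)\frac{\tilde\psi_1(t_i)}{\kappa(t_i)},\,\phi(t_{i+1})\Big\rangle .
\end{equation}
Since $\chi$ is bounded, this proves (i). Summing (i) over $i$ gives
\begin{equation}\label{lambda}
|\lambda-\tilde\lambda|\le C(d_n+n^{-1}).
\end{equation}
The remaining claims are trivial unless $d_n+n^{-1}$ is small. So we assume $|\lambda-\tilde\lambda|\le\lambda_*/2$. Put
\[
z_0=\tilde\psi_0-\psi_0,\qquad z_1=\tilde\psi_1/\kappa-\psi_1,\qquad z_2=\kappa\tilde\phi-\phi .
\]
We claim that, for some $\varrho<1$ and $j=0,1,2$,
\begin{equation}\label{ebar}
\|z_j(t_i)\|\le C\bar e_i,\qquad \bar e_i:=\varrho^i+\varrho^{n-i}+\sum_{l<n}\varrho^{|i-l|}e_l .
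\end{equation}
Indeed, there are three recursions:
\begin{align*}
z_0(t_{i+1})&=S_iz_0(t_i)+O(e_i),\\
(P\tilde\psi_1)(t_{i+1})&=e^{\tilde\lambda\Delta_i}S_i(P\tilde\psi_1)(t_i)+O(e_i),\\
(P^*\tilde\phi)(t_i)&=e^{\tilde\lambda\Delta_i}S_i^*(P^*\tilde\phi)(t_{i+1})+O(e_i).
\end{align*}
The error terms have mean zero in the first, lie in the range of $P$ in the second, and lie in the range of $P^*$ in the third. By Proposition \ref{p:floq}, the homogeneous parts decay at the rates $\lambda$, $\lambda_*/2$ and $\lambda_*/2$. So the three quantities are $O(\bar e_i)$ at time $t_i$. As $\kappa z_1=P\tilde\psi_1$, this settles $j=0,1$. For $j=2$ it remains to note that, at time $t_i$,
\[
\langle\psi_0,\tilde\phi\rangle=-\langle z_0,\tilde\phi\rangle=O(\bar e_i),\qquad
\kappa\langle\psi_1,\tilde\phi\rangle=1-\kappa\langle z_1,\tilde\phi\rangle=1+O(\bar e_i).
\]
By Young's inequality, $n^{-1}\sum_i\bar e_i^2\le C(d_n^2+n^{-1})$.

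\emph{Step 2: the modes at all times.} For the bounds in terms of $\sigma$ we may assume $\sigma\le1$. By Proposition \ref{p:floq}(iii) and the equations, each $z=z_j$ is bounded in
\[
H^{s+1}(\T;V')\cap H^s(\T;V)\cap L^2(\T;H^{s+1}(0,1)).
\]
Lemma \ref{l:samp} with values in $V'$, followed by interpolation in time, gives
\begin{equation}\label{weak}
\|z\|_{L^2V'}\le C\sigma,\qquad\|z_t\|_{L^2V'}\le C\sigma^{s/(s+1)}.
\end{equation}
For $R\ge1$, let $E_R$ act in $x$ by a Sobolev extension followed by a cut-off at frequency $R$. Then $E_R$ is bounded on $V$, $\|E_Ru\|_V\le CR\|u\|$, and $\|u-E_Ru\|_V\le CR^{-s}\|u\|_{H^{s+1}}$. Apply Lemma \ref{l:samp} to $E_Rz$ with values in $V$, and take $R=\sigma^{-1/(s+1)}$. This gives
\begin{equation}\label{strong}
\|z\|_{L^2V}\le C(R\sigma+q^{-s}+R^{-s})\le C\sigma^{s/(s+1)}.
\end{equation}

\emph{Step 3: proof of (ii).} The function $\tilde\psi_1/\kappa$ satisfies the forward equation for $\tilde\theta$ with the extra term $(\lambda-\chi)\tilde\psi_1/\kappa$. Integrate the forward equations over $(0,x)$ and subtract. With $Z_j=\int_0^xz_j$ we obtain
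\begin{equation}\label{ident}
\begin{pmatrix}\delta a\\ \delta\beta\end{pmatrix}=\chi A+\mathsf M^{-1}\begin{pmatrix}g_0\\ g_1\end{pmatrix},
\end{equation}
where
\[
g_0=\partial_tZ_0-\tfrac12\tilde a\,\partial_xz_0+\tilde\beta z_0,\qquad
g_1=\partial_tZ_1-\tfrac12\tilde a\,\partial_xz_1+\tilde\beta z_1-(\lambda-\chi)Z_1 .
\]
The map $z\mapsto\int_0^xz$ is bounded from $V'$ to $L^2$. So \eqref{weak} and \eqref{strong} bound $g_0,g_1$ in $L^2(Q)$ by $C\sigma^{s/(s+1)}$.

\emph{Step 4: proof of (iii).} The function $G$ is bounded in $H^{s+1}(\T)$, so the first bound follows from (i) and Lemma \ref{l:samp}. Under $\tilde\theta$, the density $v_i$ of $X_{t_i}$ is within $C\varrho^i$ of $\tilde\psi_0(t_i)$ in $L^2$. We have
\[
\E_{\tilde\theta}Y_\theta(X_{t_i},X_{t_{i+1}},t_i)=e^{\lambda\Delta}\big\langle(\tilde S_i-S_i)(v_if(t_i)),\phi(t_{i+1})\big\rangle .
\]
By \eqref{ebar}, $\|v_if(t_i)-\tilde\psi_1(t_i)/\kappa(t_i)\|\le C\bar e_i$. Comparison with \eqref{clock} shows that the expectation is $G(t_i)+O(\bar e_i^2)$.

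\emph{Step 5: proof of (iv).} By Lemma \ref{l:rigid} there are $\zeta\in C_c^\infty(0,1)$ and an interval of times $O$ on which $H(t)=\langle\mathcal A\phi-\phi,\zeta\rangle$ is bounded away from zero. The same $\zeta$ and $O$ work for nearby parameters, so by compactness we may regard them as fixed. Subtracting the backward equations gives
\[
(\tilde L-L)\phi-\chi\phi=-(\partial_t+\tilde L+\lambda-\chi)z_2 .
\]
Test this with $\zeta$ and insert \eqref{ident}. We find
\[
\chi H=\langle g_0,\zeta_0\rangle+\langle g_1,\zeta_1\rangle-\langle(\partial_t+\tilde L+\lambda-\chi)z_2,\zeta\rangle,
\]
where $\zeta_0,\zeta_1$ are bounded in $C^2(Q)$ and vanish for $x$ outside the support of $\zeta$. Move all $x$-derivatives onto the test functions, and write $\langle\partial_tZ_j,\zeta_j\rangle=\langle Z_j,\zeta_j\rangle'-\langle Z_j,\partial_t\zeta_j\rangle$. The first bound in \eqref{weak} then gives
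\[
\chi H=F_1'+F_2,\qquad\|F_1\|_{L^2(\T)}+\|F_2\|_{L^2(\T)}\le C\sigma .
\]
On $O$ this reads $\chi=(F_1/H)'+F_1H'/H^2+F_2/H$. Hence some primitive $\Gamma$ of $\chi$ on $\mathbb{R}$ satisfies $\|\Gamma\|_{L^2(O)}\le C\sigma$.

Now $\Gamma(\cdot+\Delta)-\Gamma=G$ and $\Gamma(\cdot+1)-\Gamma=\lambda-\tilde\lambda$. Both are $O(\sigma)$ in $L^2(\T)$, by (iii) and \eqref{lambda}. Since $\Delta$ is irrational, a fixed finite number of translates of $O$ by elements of $\mathbb{Z}+\Delta\mathbb{Z}$ cover $[0,1]$. Therefore $\|\Gamma\|_{L^2(0,1)}\le C\sigma$. As $\Gamma$ is bounded in $H^{s+1}(0,1)$, interpolation proves (iv).
\end{proof}

\subsection{Proofs of the main theorems}\label{ss:stat}

Let $\varepsilon=K^{-s-1}$, so that $n\varepsilon^2=K^2$. The next result holds for all observation times allowed in Section \ref{s:main}. Its Gaussian part follows the scheme of \cite{VZ}.

\begin{prop}\label{p:conc}
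For each $M$ there are $M'\ge M$, $C>0$ and an estimator $\hat\theta\in\Lambda(M')$ with the following property. For every $\theta_0\in\Lambda(M)$, with $\mathbb{P}_{\theta_0}$-probability at least $1-Ce^{-K^2}$:
\begin{itemize}
\item[i.] $d_n(\hat\theta,\theta_0)\le C\varepsilon$;
\item[ii.] the posterior gives mass at least $1-Ce^{-K^2}$ to the set of $\theta$ for which some $\theta'\in\Lambda(M')$ satisfies
\[
d_n(\theta',\theta_0)\le C\varepsilon,\qquad\|\theta-\theta'\|_{L^2(Q)}+K^{-1}\|\theta-\theta'\|_{H^1(Q)}\le Cr_n,\qquad\|\theta\|_{C^2}\le C.
\]
\end{itemize}
\end{prop}

\begin{proof}
The prior lives on $H^{7/2}(Q)^2\subset C^2(Q)^2$. Equip this space with the Hilbert norm
\begin{align*}
\tn{u}^2={}&\int_\T\big(K^{-2}\|u(t)\|^2+K^2\|u(t)\|_{-2}^2\big)\,d\mathfrak m\\
&+K^{-2}\|u\|_{L^2(Q)}^2+K^{-4}\|u\|_{H^1(Q)}^2+\varepsilon^2\|u\|_{H^{7/2}(Q)}^2 .
\end{align*}
Two integrations by parts give $\|u_j(t)\|_{-2}\le C\langle j_1\rangle^{-2}$. Hence
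\[
v_j:=n\tn{K^{-1}\langle j\rangle^{-s}u_j}^2\lesssim\Big(\frac K{\langle j\rangle}\Big)^{2s}\Big(1+\frac{K^4}{\langle j_1\rangle^4}+\frac{\langle j\rangle^2}{K^2}\Big)+\langle j\rangle^{7-2s}.
\]
The function $\log(1+|z|^{-2s}(1+z_1^{-4}+|z|^2))$ is integrable on $\mathbb{R}^2$, and $\sum_j\langle j\rangle^{7-2s}<\infty$. Comparison with an integral gives $\sum_j\log(1+v_j)\le CK^2$.

Let $\Sigma$ be the Gram matrix of the functions $K^{-1}\langle j\rangle^{-s}u_j$ in this norm. There are two independent components, so Hadamard's inequality gives
\[
\int e^{-n\tn\theta^2/2}\,d\mu_0=\det(1+n\Sigma)^{-1}\ge\prod_j(1+v_j)^{-1}\ge e^{-CK^2}.
\]
Thus $\mu_0(E)\ge e^{-CK^2}$ for $E=\{\tn\theta\le C_0\varepsilon\}$, if $C_0$ is large.

The Cameron--Martin norm of $\mu_0$ is equivalent to $K\|\cdot\|_{H^s}$. We use two standard facts \cite[Section 2.6]{GN}. First,
\begin{equation}\label{shift}
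\mu_0(\theta'+E)\ge e^{-CK^2\|\theta'\|_{H^s}^2}\mu_0(E)\qquad(\theta'\in\Lambda).
\end{equation}
Second, by Borell's isoperimetric inequality, the complement of $\Lambda(M')+E$ has prior mass at most $e^{-cM'^2K^2}$ for large $M'$.

Let $\mathcal Z=\int\cL_\theta/\cL_{\theta_0}\,d\mu_0$. It has mean one, so the posterior is defined almost surely. Restrict this integral to $\theta_0+E$. Jensen's inequality, \eqref{shift} and Lemma \ref{l:dens}(iii, iv) give $\E_{\theta_0}\mathcal Z^{-1}\le e^{C_1K^2}$, with $C_1$ independent of $M'$. So $\mathcal Z\ge e^{-(C_1+1)K^2}$ outside an event of probability $e^{-K^2}$. Fix $M'$ with $cM'^2\ge C_1+3$. By Markov's inequality, the complement of $\Lambda(M')+E$ has posterior mass at most $e^{-K^2}$, outside a further event of probability $e^{-K^2}$.

Take a maximal set $\{\theta^l\}\subset\Lambda(M')$ with mutual distances larger than $2C_0\varepsilon$. By \eqref{shift} it has at most $e^{CK^2}$ elements. The balls $\theta^l+3E$ cover $\Lambda(M')+E$. They lie in a fixed bounded subset of $C^2$ and have $d_n$-radius $O(\varepsilon)$.

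Call $l$ bad if $d_n(\theta^l,\theta_0)>B\varepsilon$. Put $R_l=\cL_{\theta^l}/\cL_{\theta_0}$ and $W_l=\int_{\theta^l+3E}\cL_\theta/\cL_{\theta^l}\,d\mu_0$. For bad $l$, H\"older's inequality and Lemma \ref{l:dens}(iii) give
\[
\E_{\theta_0}(R_lW_l)^{2/3}\le\big(\E_{\theta^l}W_l^2\big)^{1/3}\big(\E_{\theta_0}R_l^{1/2}\big)^{2/3}\le e^{(C-cB^2)K^2}.
\]
Sum over the bad $l$, use subadditivity of $x^{2/3}$, and take $B$ large. The bad balls then have posterior mass at most $e^{-K^2}$ with the required probability. This proves (ii).

For (i), let $\hat\theta$ maximise the likelihood over the $\theta^l$. A centre within $2C_0\varepsilon$ of $\theta_0$ has $\E_{\theta_0}R_l^{-1}\le e^{CK^2}$. On the other hand, $\sum_{l\text{ bad}}\E_{\theta_0}R_l^{1/2}\le e^{(C-cB^2)K^2}$. For large $B$, Markov's inequality shows that the maximiser is bad with probability at most $2e^{-K^2}$.
\end{proof}

On a regular grid we always take $q=\max(1,\lfloor q_n/3\rfloor)$. Lemma \ref{l:equi} then shows that
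\begin{equation}\label{sigma}
d_n\le C\varepsilon\quad\Longrightarrow\quad\sigma\lesssim\varepsilon+q_n^{-s-1},\qquad\sigma^{s/(s+1)}\lesssim r_n+q_n^{-s}.
\end{equation}
On bounded sets of parameters, $\|\delta\theta\|_I$ and $\|(\delta a,\delta\beta)\|_I$ are equivalent.

\begin{proof}[Proof of Theorem \ref{t:cons}]
(i) By Proposition \ref{p:conc}, it suffices to show that $\theta_n\in\Lambda(M')$ and $d_n(\theta_n,\theta_0)\to0$ imply $\|\theta_n-\theta_0\|_I\to0$. The relative clocks $\chi_n$ lie in a compact subset of $C(\T)$. By Proposition \ref{p:stab}(i), a non-zero limit point would violate \eqref{design}. So $\chi_n\to0$.

Next apply \eqref{design} to the derivative of a bump function supported in a given arc. This shows that $\liminf_nw_n(q)>0$ for each $q$. Proposition \ref{p:stab}(ii) now gives $\limsup_n\|\theta_n-\theta_0\|_I\le Cq^{-s}$ for every $q$.

(ii) Compare $(a,\beta)=(1,0)$ with $(1+\eta\chi(t),0)$ for small $\eta\neq0$. The transition densities are Neumann heat kernels at the times $\Delta_i$ and $\Delta_i+\eta\int_{t_i}^{t_{i+1}}\chi$. So $nd_n^2$ is bounded. By Lemma \ref{l:dens}(iii), no test separates the two parameters consistently.

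For irrational $\Delta$, the average in \eqref{design} tends to $\sum_k|m_k\chi_k|^2$ by equidistribution. Here $\chi_k$ are the Fourier coefficients of $\chi$, and
\begin{equation}\label{mk}
m_k=\int_0^\Delta e^{2\pi\ii kt}\,dt,\qquad m_0=\Delta,\qquad|m_k|\asymp\frac{\|k\Delta\|_\T}{|k|}\quad(k\ne0).
\end{equation}
The limit is positive. If $k\Delta\in\mathbb{Z}$ for some $k\ge1$, part (ii) applies with $\chi=\cos2\pi kt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
\emph{Upper bound in (ii).} The ball $\cB$ is compact in $C^2$. Apply Proposition \ref{p:stab}(ii, iv) with $\theta$ the true parameter and $\tilde\theta=\hat\theta$, and use \eqref{sigma}. On the exceptional event of Proposition \ref{p:conc} the loss is bounded, so its contribution is negligible.

\emph{Upper bound in (i).} Now take $\theta=\hat\theta$ and $\tilde\theta=\theta_0$, so that $A$ and $Y_\theta$ are known. We estimate $\chi$. Let $J$ attain the minimum in \eqref{rho}. Since $\rho_n\le1$, we have $\|k\Delta\|_\T\ge n^{-1/2}$ for $1\le k<J$. Define
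\[
\hat G_k=\frac1n\sum_{i<n}Y_{\hat\theta}(y_i,y_{i+1},t_i)e^{-2\pi\ii kt_i},\qquad
\hat\chi=\sum_{|k|<J/2}\frac{\hat G_k}{m_k}e^{2\pi\ii kt}.
\]

The functions $Y_\theta$, $\theta\in\Lambda(M')$, are bounded in $H^2([0,1]^2\times\T)$. Point evaluations are uniformly bounded functionals on this Hilbert space. Let $D_i$ be evaluation at $(y_i,y_{i+1},t_i)$, minus its expectation. By Lemma \ref{l:dens}(i) the chain satisfies Doeblin's condition, so the expected inner product of $D_i$ and $D_l$ decays geometrically in $|i-l|$. Hence, uniformly in $k$,
\[
\E_{\theta_0}\sup_{\theta\in\Lambda(M')}\Big|\frac1n\sum_{i<n}D_i(Y_\theta)e^{-2\pi\ii kt_i}\Big|^2\le\frac Cn .
\]
On the event $\Omega=\{d_n(\hat\theta,\theta_0)\le C\varepsilon\}$, the bias in Proposition \ref{p:stab}(iii) is $O(\varepsilon^2)=O(n^{-1/2})$. Together with Lemma \ref{l:alias} and \eqref{mk}, this gives
\[
\E_{\theta_0}\big[\|\hat\chi-\chi\|_{L^2(\T)}^2\mathbf 1_\Omega\big]\lesssim J^{-2s}+\frac1n\sum_{|k|<J/2}|m_k|^{-2}\lesssim\rho_n^2+\frac1n .
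\]
As the estimator, take an element of $\cB$ whose pair $(a,\beta)$ is closest in $\|\cdot\|_I$ to $(\hat a,\hat\beta)+\hat\chi A$. By Proposition \ref{p:stab}(ii) and \eqref{sigma}, its risk is $O(r_n+q_n^{-s}+\rho_n)$. Distinguishing $J\le k$ from $J>k$ in \eqref{rho} shows that
\begin{equation}\label{single}
\rho_n\ge\min\Big(k^{-s},\ \frac{k}{\sqrt n\,\|k\Delta\|_\T}\Big)\qquad(k\ge1).
\end{equation}
With $k=q_n$ this gives $q_n^{-s}\le\rho_n$, and the bound follows.

\emph{Lower bounds.} We use Assouad's lemma \cite[Section 2.7.2]{T} in the following form. Let $\theta^\omega\in\cB$ be indexed by a hypercube, with $\|\theta^\omega-\theta^{\omega'}\|_I^2\ge\sum_lc_l|\omega_l-\omega'_l|$. If neighbouring vertices have bounded chi-square divergence, then $\cR_n^2\gtrsim\sum_lc_l$. By Lemma \ref{l:dens}(iii), it is enough that $nd_n^2\le C$ for neighbours.

For the bound $r_n$, take of the order of $K$ disjoint arcs of length $1/K$, each of $\mathfrak m$-mass at most $C/K$. Their products with disjoint subintervals of $I$ of length $1/K$ are of the order of $K^2$ squares, with corners $(x_l,\tau_l)$. Fix a non-zero $\zeta\in C_c^\infty(0,1)$. To the first component of the centre of $\cB$ add
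\[
\eta K^{-s}\sum_l\omega_l\,\zeta''(K(x-x_l))\,\zeta(K(t-\tau_l)),\qquad\omega_l\in\{0,1\}.
\]
For small fixed $\eta$ these parameters lie in $\cB$. At each time, one bump has $\|\cdot\|^2\lesssim K^{-2s-1}$ and $\|\cdot\|_{-2}^2\lesssim K^{-2s-5}$. So Lemma \ref{l:dens}(iv) gives $nd_n^2\lesssim nK^{-2s-4}=1$ for neighbours. Since $c_l\asymp K^{-2s-2}$, we get $\cR_n\gtrsim r_n$. By Poincar\'e's inequality on each square, a bump changes $b=\beta+a_x/2$ by at least $cK^{-s}$ in $\|\cdot\|_I$. The same family therefore gives the lower bound $K^{1-s}$ for $b$.

For the bound $\rho_n$, let $\theta$ be removable and interior to $\cB$. Normalise $\int\bar a_0=1$, so that $h=\int_0^1a\psi_0^3\,dx\in H^s(\T)$. Put $\sigma_k=k/(\sqrt n\|k\Delta\|_\T)$. Let $J$ be the largest integer with $\sum_{1\le k<J}\sigma_k^2\le J^{-2s}$. Then $\rho_n^2\le2J^{-2s}$. By maximality there are $0\le\gamma_k\le\sigma_k$ with $\sum_{k=1}^J\gamma_k^2=(J+1)^{-2s}$. Set
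\[
h_\omega=h+\eta\sum_{k=1}^J\omega_k\gamma_k\cos2\pi kt,
\]
and define $\theta^\omega$ by \eqref{pert} with $\alpha=a(h_\omega-h)/h$. Since $\|h_\omega-h\|_{H^s}\lesssim\eta$ and $\partial_x\psi_0\in H^s(Q)$, these parameters lie in $\cB$ for small $\eta$.

They all have the same $\psi_0$, and $\bar a^\omega=h_\omega\bar a_0$. In the common coordinate $\Psi_0$, the $i$th transition density is the heat kernel of $\frac12\partial_\xi(\bar a_0\partial_\xi)$ at the time $\int_{t_i}^{t_{i+1}}h_\omega$. By its spectral expansion, this kernel is Lipschitz in time, with values in $L^2([0,1]^2)$, away from time zero. Changing $\omega_k$ changes that time by at most $\eta\gamma_k|m_k|\lesssim n^{-1/2}$. Thus $nd_n^2\le C$ for neighbours. As $c_k\asymp\gamma_k^2$, we obtain $\cR_n^2\gtrsim(J+1)^{-2s}\gtrsim\rho_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:post}]
Let $\theta'$ be as in Proposition \ref{p:conc}(ii), and apply Proposition \ref{p:stab} to the pair $(\theta_0,\theta')$. Since $q_n\gtrsim K$, \eqref{sigma} gives $\sigma\lesssim\varepsilon$.

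If $\theta_0$ is not removable, parts (ii) and (iv) give $\|\theta'-\theta_0\|_I\lesssim r_n$. Interpolation with the $H^s$ bound gives $\|\theta'-\theta_0\|_{H^1(I\times\T)}\lesssim K^{1-s}$. The same bounds hold for $\theta-\theta'$, which proves both rates. Their optimality was shown in the previous proof.

For any $\theta_0$, part (iii), \eqref{mk} and \eqref{dioph} give $\|\chi\|_{L^2}\lesssim J^{-s}+\varepsilon J^\nu$ for all $J\geq1$. Hence $\|\chi\|_{L^2}\lesssim\varepsilon^{s/(s+\nu)}=r_n^{(s+1)/(s+\nu)}$, and part (ii) finishes the proof.
\end{proof}

\subsection{Proofs for the application}

\begin{proof}[Proof of Proposition \ref{p:bd}]
In the second case the generator is $m(t)$ times a fixed operator. So $\psi_0$ does not depend on time and $\bar a$ is a product.

For the first case, suppose $a\psi_0^2=h(t)\bar a_0(\Psi_0)$. Then $\ell(t)=\int_0^1a^{-1/2}dx$ is a constant multiple of $h^{-1/2}$. Take the logarithmic $x$-derivative of the identity at $x=1$, where $\partial_x\psi_0/\psi_0=2\beta/a$. We find that $(a_x+4\beta)/\sqrt a$ is a constant multiple of $h^{1/2}$ there. Hence $\ell\,(4b-a_x)/\sqrt a$, evaluated at $x=1$, does not depend on $t$. By \eqref{bd}, this says that
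\[
z\mapsto\big((4N+1)\gamma+zU_0'(1)\big)\int_0^1(zU_0(x)+\gamma x)^{-1/2}\,dx
\]
is constant on the range of $m$. This function is analytic on $(0,\infty)$. It is strictly decreasing for small $z$, because $U_0'(1)\le0$. So it is constant on no interval, and $m$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:arith}]
Under \eqref{dioph}, the points $k\Delta$, $0\le k<J$, are $cJ^{1-\nu}$-separated in $\T$. So the sum in \eqref{rho} is $O(J^{2\nu})$, and $\rho_n\lesssim n^{-s/(2s+2\nu)}$. If $0<\nu<\nu(\Delta)$, then $\|k\Delta\|_\T\le k^{1-\nu}$ for infinitely many $k$. For $n=\lceil k^{2s+2\nu}\rceil$, \eqref{single} gives $\rho_n\gtrsim n^{-s/(2s+2\nu)}$. Since $\nu(\Delta)\ge2$, both claims follow from Theorem \ref{t:minimax}(i).
\end{proof}

\appendix

\section{Auxiliary Lemmas}

\begin{lem}\label{l:samp}
Let $z\in H^r(\T;\mathcal H)$, where $\mathcal H$ is a Hilbert space and $r\ge1$ is an integer. Then
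\[
\|z\|_{L^2}\le C_r\Big\{\Big(\frac1{nw_n(q)}\sum_{i<n}\|z(t_i)\|_{\mathcal H}^2\Big)^{1/2}+q^{-r}\|z^{(r)}\|_{L^2}\Big\}.
\]
\end{lem}

\begin{proof}
If the phase $t_i$ lies in an arc $O$ of length $1/q$, then
\[
\|z\|_{L^2(O)}^2\le2q^{-1}\|z(t_i)\|^2_{\mathcal H}+2q^{-2}\|z'\|_{L^2(O)}^2 .
\]
Average over the phases in $O$ and sum over the arcs. Then use $\|z'\|_{L^2}\le\|z\|_{L^2}^{1-1/r}\|z^{(r)}\|_{L^2}^{1/r}$ and Young's inequality.
\end{proof}

\begin{lem}\label{l:equi}
If $t_i=i\Delta$ and $q=\max(1,\lfloor q_n/3\rfloor)$, then $w_n(q)\ge1/10$.
\end{lem}

\begin{proof}
We may assume $q_n\ge3$. By Dirichlet's theorem $q_n\le n$. By minimality of $q_n$, there is $j$ coprime to $q_n$ with $|\Delta-j/q_n|\le q_n^{-2}$. So any $q_n$ consecutive phases differ by less than $1/q_n$ from $q_n$ equally spaced points, and they meet every arc of length $3/q_n$. Each arc of length $1/q$ thus contains at least $\lfloor n/q_n\rfloor\ge n/(10q)$ phases.
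\end{proof}

\begin{lem}\label{l:alias}
Let $t_i=i\Delta$ and suppose $\|k\Delta\|_\T\ge n^{-1/2}$ for $1\le k<J$. Let $\|\chi\|_{H^s(\T)}\le1$, $G(t)=\int_t^{t+\Delta}\chi$ and $G_k^n=n^{-1}\sum_{i<n}G(t_i)e^{-2\pi\ii kt_i}$. Then
\[
\sum_{|k|<J/2}\Big|\frac{G^n_k}{m_k}-\chi_k\Big|^2\le C\Big(J^{-2s}+\frac1n\sum_{|k|<J/2}|m_k|^{-2}\Big).
\]
\end{lem}

\begin{proof}
The Fourier coefficients of $G$ are $m_l\chi_l$. Summing geometric series gives
\[
|G_k^n-m_k\chi_k|\le\sum_{l\ne k}|m_l\chi_l|\min\Big(1,\frac1{2n\|(l-k)\Delta\|_\T}\Big).
\]
Let $B_k=\{l\ne k:\|(l-k)\Delta\|_\T<\frac12n^{-1/2}\}$. The terms outside $B_k$ contribute $O(n^{-1/2})$. By hypothesis, the sets $B_k$, $|k|<J/2$, are disjoint, each is $J$-separated, and their elements satisfy $|l|\ge J/2$. For $l\in B_k$ we have $\|l\Delta\|_\T\le\|k\Delta\|_\T+n^{-1/2}$, so $|m_l|\le C|m_k|J/|l|$ by \eqref{mk}. By Cauchy--Schwarz, the terms in $B_k$ contribute at most $C|m_k|(\sum_{l\in B_k}|\chi_l|^2)^{1/2}$. Divide by $|m_k|$, square, and sum over $k$.
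\end{proof}

\end{document}
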